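# Deterministic M-convex Function Minimization with an Almost Optimal Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an M-convex function of $n$ variables whose effective domain has $\ell_\infty$-diameter at most $L$. Given an evaluation oracle and one point of the domain, we find an exact minimizer deterministically with $(n^2+n\log L)\,n^{o(1)}$ evaluations. The scaling algorithms of Shioura and Tamura use $O(n^3\log(L/n))$ evaluations, and every deterministic algorithm needs $\Omega(n^2+n\log L)$. Our algorithm extends the minimizer cut property from single variables to sets of variables, and performs each scaling phase by divide and conquer. The improvement is asymptotic and takes effect only for very large $n$.

**Keywords:** discrete convex analysis, M-convex function, scaling, oracle complexity, base polyhedron.

## 1 Introduction

M-convexity, due to Murota [9, 10], explains why exchange methods solve many nonlinear integer problems, among them convex resource allocation and the optimization of valuated matroids. Let $V$ be a set of $n$ elements, and let $\chi_v$ be the unit vector of $v\in V$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ is *M-convex* if $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is nonempty and the following holds.

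**(M-EXC)** If $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

We study the minimization of such a function from an evaluation oracle and a point of $\operatorname{dom}f$. The domain is otherwise unknown. We let $L\ge1$ be an integer bounding its $\ell_\infty$-diameter; $L$ need not be given.

Shioura [15] proved polynomial solvability through the minimizer cut property, which bounds one coordinate of a minimizer at the price of $n$ evaluations. Moriguchi, Murota and Shioura [8] introduced scaling for a subclass of M-convex functions. Tamura [17] and Shioura [16] obtained $O(n^3\log(L/n))$ in general, and [16] also gives $O((n^3+n^2\log(L/n))\log(L/n)/\log n)$. To our knowledge these are still the best published bounds in terms of $n$ and $L$; see [11]. The long-step method of Oki and Shioura [12] is faster for integer-valued functions with a small initial slope.

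We determine the deterministic evaluation complexity up to a factor $n^{o(1)}$.

**Theorem 1.1.** *Let $n\ge4$. Given an evaluation oracle for an M-convex function $f$ with domain of diameter at most $L$, and a point of $\operatorname{dom}f$, a deterministic algorithm finds a minimizer with*
$$O\big((n^2+n\log L)\,n^{2/\log\log n}\big)$$
*evaluations. It only compares function values and tests their finiteness. If queries are posed by updating a stored vector, it uses $n^{2+o(1)}\log(2L)$ further arithmetic operations.*

Thus the coefficient of $\log L$ in the number of evaluations falls from about $n^3$ to $n^{1+o(1)}$. Two elementary examples give the lower bound $\Omega(n^2+n\log L)$ (Proposition 4.3). For comparison, general convex optimization from values or membership queries has nearly quadratic lower bounds even for approximate solutions [7, 18].

The main idea is to find a set $S$ such that the variables in $S$ and those outside $S$ can be optimized separately with small error. Multiplicative weights produce a list of sets that are good on average. To select a good set deterministically, we solve subproblems on far fewer variables.

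Several ingredients have classical sources. Splitting along tight sets is the principle of the decomposition algorithm for separable functions [2, 5]. Collecting subgradients near one point goes back to Goldstein [4], and our use of it resembles the serious and null steps of bundle methods. The selection step uses shifting [6], and its use of a few fixed partitions was suggested by Pagh's hashing without false negatives [13].

Section 2 proves the cut properties. Section 3 gives the recursive procedure for one scaling phase, and Section 4 the scaling algorithm.

## 2 Minimizer Cuts for Sets of Variables

In Sections 2 and 3, $f$ is M-convex with bounded domain on a ground set $W$ of size $m\le n$. Points of $\operatorname{dom}f$ are called *feasible*. We assume that they have distinct values. This is achieved by an infinitesimal linear perturbation, that is, by breaking ties lexicographically. Let $z$ be the minimizer.

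Write $x(C)=\sum_{v\in C}x(v)$, $\|x\|_C=\sum_{v\in C}|x(v)|$ and $\|x\|=\|x\|_W$. For $p\in\mathbf R^W$, $f-p$ denotes $x\mapsto f(x)-\langle p,x\rangle$. The *slice* through a feasible $x$ on $C\subseteq W$ is obtained by fixing the coordinates outside $C$. Its minimizer is denoted by $z_C(x)\in\mathbf Z^W$. The *slack* of $S\subseteq W$ at a real vector $x$ is
$$s_x(S)=x(S)-\min\{y(S)\mid y\in\operatorname{dom}f\}.$$
The *depth* of $x$ is the least slack of a nonempty proper subset of $W$.

**Proposition 2.1** (see [2, 10]).

(i) *Slices, $f-p$ and $x\mapsto f(-x)$ are M-convex. So is a linear function restricted to $\operatorname{dom}f$.*

(ii) *A feasible point minimizes an M-convex function if no exchange $\chi_v-\chi_u$ improves it. Every feasible point minimizes $f-p$ for some $p$.*

(iii) *The function $s_x$ is submodular. An integer vector $x$ is feasible if and only if $x(W)=z(W)$ and $s_x\ge0$. In the slice through $x$ on $C$, the slack of $S\subseteq C$ at $x$ is $\min\{s_x(T)\mid T\cap C=S\}$.*

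In particular, passing to a slice does not decrease depth. At a feasible point, the slack of a union or intersection is at most the sum of the slacks. The exchange capacity $\hat c(x;v,u)=\max\{\beta\mid x+\beta(\chi_v-\chi_u)\in\operatorname{dom}f\}$ equals $\min\{s_x(S)\mid u\in S,\ v\notin S\}$.

**Theorem 2.2** (minimizer cut property [15]). *If $x$ is feasible, $u\in W$, and $v\in W$ minimizes $f(x+\chi_v-\chi_u)$, then $z(v)\ge x(v)+1-\chi_u(v)$.*

We first bound the sensitivity of $z_C(x)$ to the fixed coordinates.

**Lemma 2.3.** *For feasible $x,x'$ we have $\|z_C(x)-z_C(x')\|_C\le\|x-x'\|_{W\setminus C}$. In particular, $\|z_C(x)-x\|\le\|z-x\|$.*

*Proof.* Put $y=z_C(x)$, $y'=z_C(x')$, and use induction on $k=\|x-x'\|_{W\setminus C}$. We may assume $y(u)>y'(u)$ for some $u\in C$. Take $v$ from (M-EXC). Optimality of $y$ and $y'$ excludes $v\in C$, so $k\ge1$.

If $k=1$, then $y-\chi_u+\chi_v$ lies in the slice of $y'$, and $y'+\chi_u-\chi_v$ lies in that of $y$. Hence (M-EXC) forces $y'=y-\chi_u+\chi_v$. If $k\ge2$, apply induction through the point $y-\chi_u+\chi_v$. The last assertion is the case $x'=z$. □

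The next lemma is a form of the gross substitutes property [3, 10].

**Lemma 2.4.** *Let $b$ minimize $f-p$ and $y$ minimize $f-q$, where $q\ge p$. If $q(u)=p(u)$ and $y(u)>b(u)$, there is $v$ with $y(v)<b(v)$ such that $y-\chi_u+\chi_v$ minimizes $f-q$ and $b+\chi_u-\chi_v$ minimizes $f-p$.*

*Proof.* The exchange given by (M-EXC) increases the sum of the two objective values by at most $p(v)-q(v)\le0$. □

Call $S$ a *lower set* at $b$ if $b$ minimizes $f-p$ for some $p$ with $p\le0$ on $S$ and $p\ge0$ outside $S$. For feasible $x$, the *defect* $\delta_x(S)$ is the least distance $\|x-b\|$ to a point $b$ at which $S$ is a lower set. The sets $\emptyset$ and $W$ have defect zero.

**Lemma 2.5.**

(i) *$\delta_x(S\cap T)$ and $\delta_x(S\cup T)$ are at most $\delta_x(S)+\delta_x(T)$.*

(ii) *$\delta_x(S)\le2s_x(S)$.*

(iii) *At a feasible point $b$ of positive depth, a lower set of any prescribed size can be found with $m$ evaluations.*

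*Proof.* (i) Let $(b,p)$ and $(b',p')$ witness the two defects, and let $\vee$ denote the coordinatewise maximum. Among the minimizers $y$ of $f-(p\vee p')$, choose one minimizing $\|(y-b\vee b')^+\|$. Lemma 2.4 shows that $y\le b\vee b'$. The set $S\cap T$ is a lower set at $y$, and
$$\|y-x\|=2\|(y-x)^+\|\le\|b-x\|+\|b'-x\|.$$
Reflection $x\mapsto-x$ replaces lower sets by their complements and gives the claim for unions.

(ii) By Proposition 2.1, $s_x(S)$ exchanges lead from $x$ to a point $b$ with $s_b(S)=0$. Take $p$ such that $b$ minimizes $f-p$. Subtract a large constant from $p$ on $S$ and add it outside $S$. Then $b$ is still a minimizer.

(iii) Fix $w$ and put $p(v)=f(b+\chi_v-\chi_w)$. For $u\ne v,w$, (M-EXC) applied to $b+\chi_u-\chi_w$ and $b+\chi_v-\chi_u$ at $u$ gives
$$f(b+\chi_v-\chi_u)-f(b)\ge p(v)-p(u).$$
For $u\in\{v,w\}$ this is trivial. So $b$ minimizes $f-p$, and every initial segment in the order of $p$ is a lower set. □

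**Theorem 2.6** (minimizer cut for sets). *Let $x$ be feasible, $C,S\subseteq W$ and $y=z_C(x)$. For $P=C\cap S$ and for $P=C\setminus S$,*
$$\|z_P(x)-y\|_P\le(y-x)(C\cap S)+4\delta_x(S).$$

*Proof.* First let $C=W$, and let $S$ be a lower set at $x$ with vector $p$. Let $w$ be a minimizer of $f-(p\vee0)$ nearest to $x$. Lemma 2.4 for $(x,p)$ gives $w\le x$ outside $S$. The same lemma for $(z,0)$ gives $w\le z$ on $S$, since $z$ is unique. As $p\vee0$ vanishes on $S$, we have $w=z_S(w)$. By Lemma 2.3,
$$\|z_S(x)-z\|_S\le\|x-w\|_{W\setminus S}+\|w-z\|_S=(w-x)(S)+(z-w)(S)=(z-x)(S).$$
Reflection gives the same bound on $W\setminus S$.

In general, let $b$ witness $\delta_x(S)$ and apply this case to the slice through $b$ on $C$. Then replace the four occurrences of $b$ by $x$. By Lemma 2.3, each replacement costs at most $\delta_x(S)$. □

Put $\zeta=z-x$. Theorem 2.6 and Lemma 2.5 (i) imply
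$$\zeta(S)\ge-4\delta_x(S),\qquad \max\{\zeta(S\cup T),\zeta(S\cap T)\}\le\zeta(S)+\zeta(T)+4\delta_x(S)+4\delta_x(T).\tag{2.1}$$
An *atom* of $S_1,\dots,S_j$ is a maximal set of elements not separated by any $S_t$. Put $\Phi(j)=(2j+2)^{\lceil\log_2j\rceil}$.

**Corollary 2.7.** *Let $X\supseteq X'$ and $S_1,\dots,S_j$ have defect at most $\delta$ at $x$.*

(i) *$\|z_{X\setminus X'}(x)-z\|_{X\setminus X'}\le2\zeta(X)+\zeta(X')+12\delta$.*

(ii) *The set $X_i$ of elements lying in at least $i$ of the $S_t$ has defect at most $\Phi(j)\delta$.*

(iii) *For any $k$ distinct atoms $C$,*
$$\sum_C\|z_C(x)-z\|_C\le3\sum_t\zeta(S_t)+\big(12(j+1)\Phi(j)+8jk\big)\delta.$$

*Proof.* (i) Put $y=z_X(x)$. Theorem 2.6 gives $\|y-z\|_X\le\zeta(X)+4\delta$ and
$$\|z_{X\setminus X'}(x)-y\|_{X\setminus X'}\le\zeta(X')+\|y-z\|_X+4\delta.$$
Now use the triangle inequality.

(ii) Divide the list into halves. Then $X_i$ is a union of at most $j+1$ intersections of two sets of the same kind, one for each half. Use induction and Lemma 2.5 (i).

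(iii) Put $E_i=X_i\setminus X_{i+1}$ and $y_i=z_{E_i}(x)$. Since $\zeta(W)=0$ and $\sum_{i\ge1}\zeta(X_i)=\sum_t\zeta(S_t)$, parts (i) and (ii) give
$$\sum_i\|y_i-z\|_{E_i}\le3\sum_t\zeta(S_t)+12(j+1)\Phi(j)\delta.$$
Let the atom $C$ lie in exactly the sets $S_t$ with $t\in I$, and put $i=|I|$. Then $C=E_i\cap\bigcap_{t\in I}S_t$ and $E_i\setminus C=E_i\cap\bigcup_{t\notin I}S_t$. Theorem 2.6 for the union gives $(y_i-x)(C)=-(y_i-x)(E_i\setminus C)\le4j\delta$. For the intersection it then gives $\|z_C(x)-y_i\|_C\le8j\delta$. □

## 3 A Recursive Approximation Procedure

### 3.1 Parameters

From now on $n$ exceeds a sufficiently large constant, and logarithms are binary. Put
$$\lambda=\lceil\log\log n\rceil,\qquad\gamma=1/\lambda,\qquad K_j=2^{\lambda^{3^{j+1}}}\quad(0\le j\le9).$$
These numbers stay fixed during the recursion. Since $\log K_{j+1}=(\log K_j)^3$,
$$(\log n)^{O(1)}=o(K_0^\gamma),\qquad K_j^{O(\log K_j)}=o(K_{j+1}^\gamma),\qquad K_9\le n^\gamma.\tag{3.1}$$
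A set is *$K$-balanced* if it and its complement each have at least $m/K$ elements. This section constructs a procedure APPROX with the following guarantee.

**Theorem 3.1.** *Let $c$ be feasible with depth at least $r$ and $\|c-z\|\le D$, where $2^{K_7}\le r\le D\le n^{11}r$. Then APPROX finds a feasible $x$ with $\|x-z\|\le D/n^4$, using at most $K_9m^{1+\gamma}$ evaluations and $K_9m^2$ other operations.*

A *rounding* of a real vector with integer sum is an integer vector with the same sum that differs from it by less than one in each coordinate. To *deepen* a feasible $x$ toward $c$ is to replace it by a rounding of $(1-n^{-4})x+n^{-4}c$. If $c$ has depth at least $r'\ge2n^5$, the result is feasible and has depth at least $r'/(2n^4)$.

Every starting point below is obtained from the original $c$ by a chain of deepenings, each toward the previous point of the chain. We call such points *deep* and keep their depth bounds. The recursion has at most $\log n$ levels. As Section 3.5 shows, each level adds $K_5^{O(1)}$ links to a chain and changes distance bounds by a factor $n^{O(1)}$. Hence
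$$\text{all depth and distance bounds lie between }r2^{-K_6/3}\text{ and }r2^{K_6/3}.\tag{3.2}$$
Recursive calls need only (3.2), which also makes rounding errors smaller than all other errors below.

### 3.2 Probing the Domain

We first find a nearly tight set at a cost governed by its smaller side.

**Lemma 3.2.** *Let $x$ be feasible with depth at least $r$. Let $y$ be an infeasible integer vector with $y(W)=x(W)$ and $\|y-x\|\le\Gamma r$, where $\Gamma\ge1$ and $r\ge n^3\Gamma$. We can find a feasible $b$ within distance $r$ of the segment $[x,y]$, and a set $S$ with $s_b(S)\le r$ and $y(S)<x(S)$, using $O(\min\{|S|,m-|S|\}\log n\log(n\Gamma))$ evaluations.*

*Proof.* Bisection on the segment, with rounding, gives a feasible $b'$ and an infeasible $b''$ with $\|b'-b''\|\le r/50$. Write $b''-b'$ without cancellation as a sum of fewer than $m$ integer vectors $\beta(\chi_v-\chi_u)$. Bisection on the partial sums gives a feasible $b_1$ and a pair $u,v$ with $\hat c(b_1;v,u)\le r/50$. Let $b$ be a rounding of $b_1+(x-b_1)/(100\Gamma)$. Then $b$ is within $r/20$ of the segment, has depth at least $r'=r/(200\Gamma)$, and satisfies $\hat c(b;v,u)\le r/25$.

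Let $T$ range over the sets containing $u$ but not $v$. For an integer vector $w\ge0$ with $w(v)=0$ and $w(W)\le r'$, the point $b+w-w(W)\chi_v$ is feasible, and its capacity from $u$ to $v$ is $\min_T\{s_b(T)+w(T)\}$. Put $\sigma=2\lfloor r'/(200n^2)\rfloor$. Binary search measures this capacity within $\sigma/200$ using $O(\log(n\Gamma))$ evaluations.

The function $\varphi(t)=\min_T\{s_b(T)+t|T|\}$ is concave, with integer slopes in $[1,n]$. For $0\le j\le20n$ we can measure
$$\pi_j=\big(\varphi((j+1)\sigma)-\varphi(j\sigma)\big)/\sigma$$
within $1/100$. Bisect the index range, always keeping a half with the smaller average measured decrease. After $O(\log n)$ measurements we have $j$ with $\pi_{j-1}-\pi_j<1/2$. A breakpoint within $\sigma/2$ of $t=j\sigma$ would contribute at least $1/2$ to this difference. So $\varphi$ is linear on $[t-\sigma/2,t+\sigma/2]$.

Let $S$ minimize $F(T)=s_b(T)+t|T|$. It also attains $\varphi(t\pm\sigma/2)$, so submodularity gives
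$$F(T)-F(S)\ge F(T\cup S)+F(T\cap S)-2F(S)\ge(\sigma/2)\,|T\triangle S|.$$
Therefore adding $\sigma/2$ to $w=t\chi_{W\setminus\{v\}}$ on a set $Y\not\ni v$ increases the capacity by exactly $(\sigma/2)|S\cap Y|$. Thus one more measurement determines $|S\cap Y|$. Halve $W\setminus\{v\}$ recursively, stopping at parts inside or disjoint from $S$. This identifies $S$ at the stated cost.

Finally, $s_b(S)\le\varphi(t)\le r/20$. So $S$ has slack less than $r\le s_x(S)$ at some point of the segment, which gives $y(S)<x(S)$. □

For the rest of Sections 3.2–3.4 we assume $m\ge2$ and **measure coordinates in a unit $\Delta$**. We are given a deep point $c$ and a real vector $a$ with
$$a(W)=z(W),\qquad\|a-z\|\le1,\qquad\|c-z\|\le9.\tag{3.3}$$
We write $\alpha\lesssim\beta$ for $\alpha\le\beta+O(1/n)$. To *solve* a set $C$ at a deep point $x$ with $\|x-z\|=O(1)$ is to call APPROX on the slice through $x$ on $C$. Lemma 2.3 supplies the distance bound, so this gives $z_C(x)$ within $O(n^{-4})$.

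The next procedure takes a real vector $y$ with $y(W)=z(W)$ and $\|y-z\|=O(1)$. All its deepenings are toward $c$.

**Procedure** PROBE$(y)$

**Step 0:** Put $x:=c$, $A:=W$, $P:=Q:=\emptyset$.

**Step 1:** If $|P|\ge m/K_5$ or $|Q|\ge m/K_5$, output $S=P$ or $S=W\setminus Q$, respectively, and the number $x(S)$. Stop.

**Step 2:** Deepen $x$. Let $h$ be zero outside $A$, and on $A$ let it be $y-x$ minus its mean over $A$. Take a rounding $y'$ of $x+h$. If $y'$ is feasible, put $x:=y'$ and go to Step 4.

**Step 3:** Apply Lemma 3.2 to $x,y'$ in the slice on $A$, with $\Gamma=2^{K_6}$ and a depth bound at most $n^{-4}$. Put $x:=b$. If $|S|\le|A|/2$, move $S$ from $A$ to $P$; otherwise move $A\setminus S$ from $A$ to $Q$. Go to Step 1.

**Step 4:** For $C=P$ and then $C=Q$, deepen $x$, solve $C$, and replace $x$ by the result. Deepen once more to obtain $b$. Output $b$ and whichever of $\{v\in P\mid y(v)<b(v)\}$ and $W\setminus\{v\in Q\mid y(v)>b(v)\}$ has the larger sum of $b-y$. □

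**Lemma 3.3.** *Apart from recursion, PROBE uses $mK_6^{O(1)}$ evaluations. Its answer has one of two types.*

(a) *A $K_5$-balanced set $S$ with $s_y(S)\lesssim0$, together with $\min\{w(S)\mid w\in\operatorname{dom}f\}$ within $O(1/n)$. No recursive call is made.*

(b) *A deep point $b$ and a set $S$ with $(z-y)(S)\gtrsim\|b-y\|/5$. At most two recursive calls are made, each on fewer than $m/K_5$ variables.*

*Proof.* The sets removed from $A$ are disjoint, which gives the cost. There are at most $m$ iterations. Each moves $x$ by $th$ with $0\le t\le1$, up to an error $O(n^{-4})$. Such a move averages $e=y-x$ on $A$, so $\|e\|$ remains $O(1)$. We claim that throughout the iterations
$$s_x(P),\ s_x(P\cup A),\ e(P),\ e(P\cup A)\ \lesssim\ 0.\tag{3.4}$$

In Step 3 we have $h(S)\le0$ up to rounding. Hence the new value of $e(P\cup S)$ is at most
$$e(P)+\tfrac{|S|}{|A|}e(A)+O(n^{-4})\le\max\{e(P),e(P\cup A)\}+O(n^{-4}).$$
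This proves the last two bounds.

By Proposition 2.1 (iii), after the move in iteration $i$ some $T_i$ with $T_i\cap A=S$ has slack at most $n^{-4}$. Later moves other than deepenings preserve $x(T_i)$, so its slack remains $O(n^{-3})$. Let $\circ_i$ be $\cup$ if iteration $i$ enlarged $P$, and $\cap$ otherwise. The expression
$$T_1\circ_1(T_2\circ_2(\cdots(T_j\circ_jX)))$$
equals $P$ for $X=\emptyset$ and $P\cup A$ for $X=W$. Each $T_i$ occurs once, so both slacks are $O(n^{-2})$. This proves (3.4). Type (a) follows, since at least half of $A$ survives each iteration.

For type (b), note that (3.4) persists through Step 4. Lemma 2.5 (ii) and Theorem 2.6 give $\|z-b\|_P\lesssim(z-b)(P)$ and $\|z-b\|_Q\lesssim(b-z)(Q)$. In other words, $z\ge b$ on $P$ and $z\le b$ on $Q$, up to total error $O(1/n)$. So $z(S)\gtrsim b(S)$ for the output set.

Put $e=y-b$ and $\alpha=(b-y)(S)$. By (3.4), $\|e\|_P,\|e\|_Q\lesssim2\alpha$ and $|e(P)+e(Q)|\lesssim\alpha$. On $A$ the vector $e$ is constant up to total error $O(1/n)$, so $\|e\|_A\lesssim\alpha$. Hence $\|e\|\lesssim5\alpha$. □

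### 3.3 Generating a Family of Cuts

An *$i$-family* at $x$ is a nonempty list of at most $K_8^4$ sets, each $K_i$-balanced and of defect at most $1/K_{i+3}$ at $x$, over which the average of $(z-x)(S)$ is at most $1/K_{i+3}$.

We obtain one by multiplicative weights [1]. Put $\sigma_0=K_4^{-2}$, $\kappa=\sigma_0^2$ and $N=\kappa^{-4}$. A *run* with centre $y_0$ and radius $\sigma$ works as follows.

- It keeps a weight, initially 1, for each vector $g=(\chi_u-\chi_v)/2$ with $u,v\in W$. Its query point is $y_0+\sigma\bar g$, where $\bar g$ is the weighted mean.
- An *update* by $(\theta,S)$ multiplies the weight of $g$ by $1+\theta g(S)$. A *main update* has $\theta=\kappa^2$.
- To *advance* the run, call PROBE at the query point. While the answer has type (a), update by $(K_8^{-2},S)$ and call again.
- The run *stalls* when it has made $K_8^4$ updates of type (a) in total.

**Procedure** FAMILY$(a,c)$

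**Step 0:** Start the outer run, with centre $a$ and radius 4.

**Step 1:** Advance the outer run, obtaining $b,S$ at the query point $y$. If $\|b-y\|\ge\kappa$, make a main update with $S$ and repeat Step 1. Otherwise put $x:=b$ and start a new inner run, with centre $x$ and radius $\sigma_0$.

**Step 2:** Advance the inner run, obtaining $y,b,S$. If $\|b-y\|\ge20\kappa$ (a *far* step), put $\ell:=y(S)+3\kappa$. Otherwise (a *near* step), replace $S$ by a lower set at $b$ of size $\lfloor m/2\rfloor$ and put $\ell:=b(S)$.

**Step 3:** If $\ell\ge x(S)+2\kappa$, discard the inner run, make a main update of the outer run with $S$, and go to Step 1. Otherwise make a main update of the inner run with $S$. If this was its $N$th, output $x$ and the sets from its near steps, and stop. If not, go to Step 2.

**Stalling:** If the outer run stalls, put $x:=c$. If either run stalls, output $x$ and those of its type (a) sets whose computed slack at $x$ is at most $1/(3K_8)$, and stop. □

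**Lemma 3.4.** *FAMILY returns a deep point $x$, with $x=c$ or $\|x-z\|\le6$, and a 1-family or a 5-family at $x$. It calls PROBE $K_8^{O(1)}$ times, and only $K_4^{O(1)}$ answers have type (b).*

*Proof.* Consider a run with at most $N$ main updates, so that $\sum\theta_t^2\le2$. Compare one weight with the total weight, using $\xi-\xi^2\le\ln(1+\xi)\le\xi$ for $|\xi|\le1/2$. The convex hull of the vectors $g$ consists of all vectors of sum zero and norm at most 1. Hence, with $H=2\ln n+1$,
$$\sum_t\theta_t(y^*-y_t)(S_t)\le\sigma H\tag{3.5}$$
whenever $y^*(W)=z(W)$ and $\|y^*-y_0\|\le\sigma$. If $y^*$ also lies in the convex hull of $\operatorname{dom}f$, then $(y^*-y_t)(S_t)\gtrsim s_{y^*}(S_t)\ge0$ for type (a). So after $N$ main updates,
$$\text{the average of }(y^*-y_t)(S_t)\text{ over the main updates is at most }\kappa/10.\tag{3.6}$$

In Step 2 we always have $z(S)\ge\ell$, by Lemma 3.3 or (2.1). Thus each main update of the outer run has $(z-y)(S)\ge\kappa/6$. By (3.6) with $y^*=z$, there are fewer than $N$ of them. This bounds the number of calls. Each inner centre is within $5+\kappa$ of $z$.

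Suppose the procedure stops in Step 3. In the last inner run, $(x-y_t)(S_t)>\kappa$ for far steps and $(x-y_t)(S_t)>-22\kappa$ for near steps. By (3.6) with $y^*=x$, at least $N/30$ steps are near. By (3.6) with $y^*=x+\sigma_0(z-x)/6$, the average of $(z-x)(S_t)$ is at most $O(\sigma_0)$. Every term is at least $\ell-x(S_t)\ge-2\sigma_0$, so the same bound holds for the near steps alone. Their defects are at most $\|b-x\|\le2\sigma_0$. We obtain a 1-family.

Suppose a run stalls. Take $y^*=(2z+c)/3$ for the outer run and $y^*=x+\sigma_0(z-x)/6$ for an inner run. Each main update contributes at least $-\kappa^2\sigma$ to (3.5). So the average of $s_{y^*}$ over the type (a) sets is at most
$$K_8^{-2}\sigma(H+\kappa^{-2})+O(1/n).$$
The point $y^*$ is a convex combination of $z$ and $x$ with both coefficients at least $\sigma/12$. Hence the averages of $s_z$ and $s_x$ are at most $K_8^{-3/2}$, and at least half of the sets are kept. Since $(z-x)(S)\le s_z(S)$, Lemma 2.5 (ii) shows that they form a 5-family. □

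### 3.4 Selecting a Cut

**Lemma 3.5.** *Let $i\in\{1,5\}$. Given an $i$-family at a deep point $x$ with $\|z-x\|\le9$, we can find an $8K_i$-balanced set $S$ with*
$$(z-x)(S)+4\delta_x(S)\le K_i^{-3}.$$
*All evaluations are made in recursive calls. These solve $K_{i+1}^{O(1)}$ sets of size at most $m/K_{i+2}$, and $K_i^{O(1)}$ collections of disjoint sets of size at most $m/K_{i+1}$.*

*Proof.* Put $\zeta=z-x$, $\eta=1/K_i$, $\rho=\eta/8$ and $\varepsilon=K_{i+2}^{-2}$. Twice below we show by independent sampling that a suitable list exists. Both lists are constructed deterministically by pessimistic estimators [14], with $m^2K_8^{O(1)}$ operations and no evaluations.

By Hoeffding's inequality, some list of $N_1=K_{i+2}^5$ members has an average characteristic vector within $\varepsilon$ of that of the family in every coordinate. Call it $S_1,\dots,S_{N_1}$. By (2.1), the average of $|\zeta(S_t)|$ is $O(\varepsilon)$.

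**Claim.** Let $I\subseteq\{1,\dots,N_1\}$, $e=N_1^{-1}\sum_{t\in I}\chi_{S_t}$ and $X(\tau)=\{v\mid e(v)\ge\tau\}$. In any interval $[\alpha,\alpha+\rho/2)$ we can find $\tau$ with $\zeta(X(\tau))=O(K_{i+1}^{-2})$ and $\delta_x(X(\tau))\le\varepsilon$, by solving $R=K_{i+1}^2$ sets of size at most $m/K_{i+2}$.

*Proof of Claim.* All $X(\tau)$ have defect at most $\varepsilon$, by Corollary 2.7 (ii) and (3.1). Since $\int_0^1\zeta(X(\tau))\,d\tau=\langle e,\zeta\rangle$, (2.1) gives $\int_{\mathbf R}|\zeta(X(\tau))|\,d\tau=O(\varepsilon)$.

Divide the interval into $K_{i+2}$ equal parts, and choose a part containing $e(v)$ for at most $m/K_{i+2}$ elements $v$. Divide it into equal intervals $J_j=[\alpha_j,\alpha_{j+1})$ for $-R\le j\le R$. Each is longer than $\varepsilon R$, so each contains a $\tau$ with $|\zeta(X(\tau))|=O(1/R)$. Consequently
$$|\zeta(X(\alpha_j))|\le\|\zeta\|_{e^{-1}(J_j)}+O(1/R),\qquad\text{and so}\qquad\sum_j|\zeta(X(\alpha_j))|=O(1).$$
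Solve $X(\alpha_{-j})\setminus X(\alpha_j)$ for $j=1,\dots,R$. By Corollary 2.7 (i), the mean of the answers is within $O(1/R)$ of $z$ on $e^{-1}(J_0)$. This determines $\zeta(X(\tau))$ for $\tau\in J_0$, up to a common constant and an error $O(1/R)$. Choose $\tau$ with the smallest estimate. This proves the Claim.

Let $d(u,v)$ be the fraction of the $S_t$ that separate $u$ and $v$. This is a pseudometric. Call an element *heavy* if its closed ball of radius $\rho/2$ has more than $m/K_{i+1}$ elements, and *light* otherwise.

*Heavy elements.* Choose a maximal set of heavy *centres* whose balls of radius $\rho/2$ are disjoint. There are at most $K_{i+1}$ centres, and their balls $B_u$ of radius $\rho$ cover the heavy elements. For each centre $u$, apply the Claim twice.

- With $I=\{t\mid u\notin S_t\}$ and $\alpha=3\rho/2$, we get a set $G^+$ disjoint from $B_u$.
- With $I=\{t\mid u\in S_t\}$ and $\alpha=e(u)-2\rho$, we get a set $G^-$ containing $B_u$.

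Every $v\in G^-\setminus G^+$ has $d(u,v)\le4\rho=\eta/2$. By balancedness the average of $d(u,\cdot)$ is at least $\eta$, so at least $\eta m/2$ elements have $d(u,v)>\eta/2$. Hence for one of $G^+,G^-$, call it $G_u$, the side not containing $B_u$ has at least $\eta m/4$ elements. If the side containing $B_u$ has at least $\eta m/8$ elements, output $G_u$.

Suppose this happens for no centre. Let $U^-$ be the union of the $G_u$ that contain $B_u$, and let $U^+$ be the union of the complements of the other $G_u$. By (2.1), any union or intersection $G$ of sets $G_u$ has $\zeta(G)=O(1/K_{i+1})$ and defect at most $K_{i+1}\varepsilon$. If $|U^-|\ge\eta m/8$, some partial union has size between $\eta m/8$ and $\eta m/4$, and we output it. If $|U^+|\ge\eta m/8$, we output the complement of such a partial union.

In the remaining case, $U=U^-\cup U^+$ contains all heavy elements and $|U|<\eta m/4$. The sets $S'_t=(S_t\cup U^-)\setminus U^+$ are $8K_i$-balanced and agree on $U$. Their defects and the average of $\zeta(S'_t)$ are $O(1/K_{i+1})$. It now suffices to estimate $z$ on the light elements within $O(K_i^{-6})$, and to output the $S'_t$ with the smallest estimate of $\zeta(S'_t\setminus U)$.

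*Light elements.* Choose $K_i^{20}$ sequences, each consisting of $M=K_i^2$ of the sets $S_t$, with two properties:

1. Each sequence separates every pair with $d(u,v)>\rho/2$.
2. The average characteristic vector of all chosen sets is within $K_i^{-10}$ of that of the $S_t$ in every coordinate.

Independent sampling fails with probability at most $K_i^{20}m^2\exp(-K_i/16)+2m\exp(-2K_i^2)=o(1)$. By property 2 and (2.1), the average of $|\zeta(S)|$ over the chosen sets is $O(K_i^{-10})$.

Fix a sequence. For each light $v$, take the least $j$ for which the atom of $v$ under the first $j$ sets has at most $m/K_{i+1}$ elements. Property 1 ensures that $j$ exists. These atoms are equal or disjoint. For each $j$ there are at most $2K_{i+1}$ of them, because each comes from splitting an atom larger than $m/K_{i+1}$. Solve all of them at $x$. Corollary 2.7 (iii), applied for each $j$, bounds the total error by
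$$3M\sum_{S\text{ in the sequence}}|\zeta(S)|+\frac{M\big(12(M+1)\Phi(M)+16MK_{i+1}\big)}{K_{i+3}}+O(n^{-3}).$$
The mean of these estimates over all sequences has error $O(M^2K_i^{-10})=O(K_i^{-6})$ on the light elements, as required. □

### 3.5 The Recursion

We return to the original units. APPROX performs $\lceil4\log n\rceil$ rounds. A round starts from a deep point $c$ with $\|c-z\|\le D$, puts $x:=c$, and calls SWEEP$(W)$. It then deepens $x$ toward $c$, and puts $c:=x$ and $D:=D/2$.

**Procedure** SWEEP$(P)$

**Step 0:** If $|P|=1$, stop. Put $\Delta:=3D$ and $c^P:=x$. If $|P|\le m/K_0$, call APPROX on the slice on $P$ with distance bound $9\Delta$, replace $x$ by the result, and stop.

**Step 1:** Let $a$ be the restriction of $c$ to $P$, shifted by a constant so that $a(P)=x(P)$. In the slice on $P$, with unit $\Delta$, apply FAMILY$(a,c^P)$ and Lemma 3.5. Replace $x$ by the point returned. Let $P_1,P_2$ be the two sides of the selected set, with $|P_1|\le|P_2|$.

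**Step 2:** Call SWEEP$(P_1)$, deepen $x$ toward $c^P$, and call SWEEP$(P_2)$. □

*Proof of Theorem 3.1.* We use induction on $m$ and consider one round. Say that a split has type $i$ if it comes from an $i$-family. Both of its sides have at least $m/(8K_0K_i)$ elements, so there are at most $8K_0K_i$ splits of type $i$. Each split adds $O(1)$ links to a chain of deepenings, which justifies (3.2).

*Correctness.* Let $z^P=z_P(c^P)$, and let $E(P)$ be the value of $\|x-z^P\|$ when SWEEP$(P)$ ends. For a split of type $i$, put $\mu_P=K_i^{-3}\Delta$. Theorem 2.6 gives $\|z^{P_1}-z^P\|_{P_1}\le\mu_P$. Hence $\|x-z^P\|_{P_1}\le2\mu_P+E(P_1)$ just before the second call. By Lemma 2.3, the same quantity bounds $\|z^{P_2}-z^P\|_{P_2}$. Therefore
$$E(P)\le4\mu_P+2E(P_1)+E(P_2).$$

A path of calls enters a smaller side at most $1+\log K_0$ times, so every error is amplified by at most $2K_0$. The recursive calls in Step 0 contribute $O(D/n^3)$ in total. It follows that $E(W)$ and every $\|z^P-z\|_P$ are
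$$O\Big(K_0\Big(\sum_P\mu_P+D/n^3\Big)\Big)=O(DK_0^2/K_1^2)=o(D).$$

At the start of a call this estimate uses only earlier calls, so we can verify (3.3) in order of time. First, $\|a-z^P\|_P\le2\|c-z^P\|_P\le\Delta$. Second, up to deepenings of total length $o(D)$, the point $c^P$ agrees on $P$ with $c$ or with a point within $6\Delta$ of $z^{P'}$ for some $P'\supseteq P$. Thus $\|c^P-z^P\|\le9\Delta$. So the round is well defined and ends within $D/2$ of $z$.

*Cost.* Give a recursive call of APPROX on $m'$ variables the weight $(m'/m)^{1+\gamma}$. The total weights in one round are as follows.

- Step 0 contributes at most $K_0^{-\gamma}$.
- PROBE contributes at most $16K_0K_5\cdot K_4^{O(1)}K_5^{-1-\gamma}=K_4^{O(1)}K_5^{-\gamma}$.
- Lemma 3.5 contributes at most $K_{i+1}^{O(1)}K_{i+2}^{-\gamma}+K_i^{O(1)}K_{i+1}^{-\gamma}$ for each $i\in\{1,5\}$.

By (3.1), the sum over all rounds is less than $1/2$. Outside recursion, APPROX uses $mK_8^{O(1)}$ evaluations and $m^2K_8^{O(1)}$ other operations. Both bounds of the theorem follow by induction. □

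## 4 The Scaling Algorithm

Theorem 3.1 needs a point of large depth, which need not exist. We therefore partition $V$ into classes on which one does exist. A single pass over the exchange capacities serves for $n$ consecutive scales.

The input of the next procedure is a feasible $x_0$ and a power of two $D\ge2^{2K_7}$ with $\|x_0-z\|\le D$. In phase $j$, rounding is done separately in each class of $\mathcal P_j$.

**Procedure** EPOCH$(x_0,D)$

**Step 0:** Put $J:=\min\{n,\log D-2K_7\}$ and $r_j:=D/2^j$ for $0\le j\le J$. For $u\ne v$, let $k(u,v)$ be the largest $r_j$ with $\hat c(x_0;v,u)\ge2n^2r_j$, or 0 if there is none. Let $\mathcal P_j$ consist of the connected components of the undirected graph of pairs with $k(u,v)\ge r_j$. Put $c_0:=x_0+\sum_{u\ne v}k(u,v)(\chi_v-\chi_u)$.

**Step 1:** For $j=0,\dots,J-1$, perform phase $j$ as follows. Put $x:=c_j$. For each $P\in\mathcal P_j$ with $|P|\ge2$, deepen $x$ toward $c_j$, and replace $x$ by the answer of APPROX on the slice on $P$, with depth bound $r_j/(2n^4)$ and distance bound $20n^6r_j$. Then let $c_{j+1}$ be a rounding of $(c_j+x)/2$.

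**Step 2:** Output $c_J$. □

**Lemma 4.1.** *EPOCH returns a feasible point within $n^7D/2^J$ of $z$, using $O(K_9n^{2+\gamma})$ evaluations.*

*Proof.* Step 0 needs $O(\log n)$ evaluations per pair, and each phase needs at most $K_9n^{1+\gamma}$.

By convexity, every point $x_0+\sum t_{uv}(\chi_v-\chi_u)$ with $0\le t_{uv}\le2k(u,v)$ has nonnegative slacks. Hence $c_0$ is feasible, and $s_{c_0}(S)\ge k(u,v)$ whenever $S$ separates $u$ and $v$.

Let $P\in\mathcal P_j$. For $u\in P$ and $v\notin P$, some set $T_{uv}$ containing $u$ but not $v$ has slack less than $2n^2r_j$ at $x_0$. Since $P=\bigcup_u\bigcap_vT_{uv}$, we get $s_{x_0}(P)\le n^4r_j/2$. The same holds for $V\setminus P$. The sum of these two slacks is the same at all feasible points. So Lemma 2.5 (ii) and Theorem 2.6 give
$$\|z_P(x)-z\|_P\le9n^4r_j\quad\text{for every feasible }x.\tag{4.1}$$

We show by induction that $c_j$ is feasible and that:

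1. $c_j(P)=c_0(P)$ for $P\in\mathcal P_j$;
2. $s_{c_j}(S)\ge r_j-2n$ unless $S$ is a union of classes of $\mathcal P_j$;
3. $\|c_j-z\|\le10(j+1)n^5r_j$.

These hold for $j=0$. Phase $j$ preserves class sums, and hence the slacks of unions of classes. Properties 2 and 3, together with (4.1), justify the deepenings and the bounds passed to APPROX. The phase ends with $\|x-z\|\le9n^5r_j+O(n^3r_j)$, which gives property 3. Property 1 persists because $\mathcal P_{j+1}$ is coarser than $\mathcal P_j$.

For property 2, a set that is not a union of classes of $\mathcal P_j$ has slack at least $(r_j-2n)/2-n=r_{j+1}-2n$ at $c_{j+1}$. A union of such classes has the same slack as at $c_0$, and this is at least $r_{j+1}$ if it splits a class of $\mathcal P_{j+1}$. □

The last scales are handled by a variant of Shioura's first scaling algorithm [16], in which the receiving element draws on all donors before the next cut is computed.

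**Lemma 4.2.** *Given a feasible $x$ with $\|x-z\|\le D$, where $D\ge1$ is an integer, we can find $z$ with $O(n^2\log^2(2D))$ evaluations and operations.*

*Proof.* Maintain $l$ with $l\le x$ and $l\le z$, initially $l(v)=x(v)-D$. For powers of two $\alpha$ decreasing to 1, a phase turns the coordinatewise bound $x-l<2\alpha$ into $x-l<\alpha$. At the end $x=l\le z$, so $x=z$.

Call $u$ *open* if $x(u)>l(u)$ and $u$ has not been a receiver in this phase. While an open $u$ exists, find $v$ as in Theorem 2.2. If $v=u$, put $l(u):=x(u)$. Otherwise put $l(v):=x(v)+1$ and make $v$ a receiver. Move units to $v$ from each open element in turn, beginning with $u$, as far as feasibility and $l$ allow. Stop when $v$ has gained $\alpha$ or all open elements have been tried. Afterwards $0\le x(v)-l(v)<\alpha$. With binary search, this iteration costs $O(n\log(2\alpha))$.

At most $n$ iterations have $v=u$, and at most $2n$ gain $\alpha$. Suppose $v$ gains less. Then each remaining open element lies in a set of slack zero that avoids $v$. The union of these sets has slack zero, and keeps it because all later moves of the phase start inside it. So $v$ does not receive again. A phase therefore has $O(n)$ iterations. □

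**Algorithm** MINIMIZE

**Step 0:** Let $x$ be the given feasible point. Find the least power of two $\beta\ge1$ exceeding all exchange capacities at $x$. Let $D$ be the least power of two with $D\ge2n^2\beta$.

**Step 1:** If $D<2^{2K_7}$, go to Step 2. Otherwise replace $x$ by EPOCH$(x,D)$, and $D$ by the least power of two at least $n^7D/2^J$. If $J=n$, repeat Step 1.

**Step 2:** Apply Lemma 4.2. □

*Proof of Theorem 1.1.* For $n$ below the constant of Section 3.1, use the $O(n^3\log(2L))$ algorithm of [16]. Otherwise use MINIMIZE.

Scanning the pairs and doubling $\beta$ when necessary performs Step 0 with $O(n^2+\log L)$ evaluations. Every singleton has slack at most $n\beta$, so $\|x-z\|\le D=O(n^2L)$.

Each epoch except the last divides $D$ by at least $2^{n/2}$. Thus there are $O(1+(\log L)/n)$ epochs and $O(\log(nL))$ phases. In Step 2 we have $\log D=O(K_7)$. By Lemmas 4.1 and 4.2, the number of evaluations is
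$$O\big(K_9n^\gamma(n^2+n\log L)\big),$$
and $K_9n^\gamma\le n^{2/\log\log n}$. Each phase takes $O(K_9n^2)$ other operations, which gives the remaining bound. □

For completeness we record two elementary lower bounds, for which we claim no novelty.

**Proposition 4.3.** *For $n\ge2$ and $L\ge1$, every deterministic algorithm needs $\Omega(n^2+n\log L)$ evaluations on some M-convex function whose domain contains the given point $0$ and has diameter at most $L$.*

*Proof.* Let $\operatorname{dom}f=\{0\}$. If some $\chi_v-\chi_u$ is not queried, adding it to the domain with a smaller value gives an M-convex function on which the algorithm fails. So $n(n-1)$ evaluations are needed.

Next take the linear function $-\sum_ix(v_{2i-1})$ on the domain
$$0\le x(v_{2i-1})=-x(v_{2i})\le t_i\qquad(1\le i\le\lfloor n/2\rfloor),$$
with any remaining coordinate fixed at zero. The choices $t_i\in\{0,\dots,L\}$ give $(L+1)^{\lfloor n/2\rfloor}$ different minimizers, and each query has at most two possible answers. □

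## 5 Concluding Remarks

Theorem 1.1 and Proposition 4.3 show that the deterministic evaluation complexity of M-convex function minimization is $(n^2+n\log L)\,n^{o(1)}$. By adding one variable, the upper bound extends to M$^\natural$-convex functions with bounded domain. It also covers separable convex resource allocation over a bounded integral base polyhedron when only one integral base and a membership test for bases are available.

The parameters (3.1) make the algorithm impractical. We do not know whether the factor $n^{o(1)}$ can be made polylogarithmic for deterministic algorithms. Unlike the algorithms of [16], ours is not shown to work for semistrictly quasi M-convex functions, because Section 2 uses closure under the addition of linear functions.
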